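\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\Sscr}{\mathcal{S}}
\newcommand{\Tscr}{\mathcal{T}}
\newcommand{\Cscr}{\mathcal{C}}
\newcommand{\Wscr}{\mathcal{W}}
\newcommand{\Pscr}{\mathcal{P}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\lra}{\longrightarrow}
\newcommand{\Time}{\mathit{Time}}
\newcommand{\Fuel}{\mathit{Fuel}}
\newcommand{\Ash}{\mathit{Ash}}
\newcommand{\Done}{\mathit{Done}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Safe}{\mathit{Safe}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\DP}{\mathrm{D}^p}
\newcommand{\DPP}{\mathrm{D}_2^p}

\title{On the Exact Complexity of Verifying Progressing Timed Systems in Discrete and Dense Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Kanovich, Ban Kirigin, Nigam, Scedrov and Talcott model time-sensitive distributed systems by timed multiset rewriting with lazy time sampling. For their Progressing Timed Systems (PTS) they placed time-bounded reliability in $\Pi_2^p$ and left the lower bound open. We determine the complexity of time-bounded realizability, survivability and reliability for PTSes, with the time bound fixed or in unary and with no bound on the size of facts. If rule applicability and criticality can be tested in polynomial time, as they assume, then reliability is $\Pi_2^p$-complete and survivability is coNP-complete. Their claim that survivability is NP-hard is therefore false unless NP${}={}$coNP. Without this assumption the three problems are $\Sigma_2^p$-, $\Pi_2^p$- and $\Pi_3^p$-complete. For every fixed system, reliability is in coNP. The same results hold in dense time for two versions of lazy sampling, except that the stricter version makes survivability complete for $\DP$ or its second-level analogue. For unbounded time, we extend their PSPACE-completeness theorem from discrete-time PTSes to all balanced systems with facts of bounded size, in discrete and in dense time.
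\end{abstract}

\section{Introduction}

Consider a fleet of drones that has to keep the pictures of several sites up to date, while batteries drain and winds push the drones off course. Kanovich, Ban Kirigin, Nigam, Scedrov and Talcott~\cite{formats,tsds} describe such systems by timed multiset rewriting (MSR) and declare the undesirable configurations \emph{critical}. They study four properties. A system is \emph{realizable} if some execution avoids critical configurations forever, and \emph{survivable} if, in addition, every execution does. It is \emph{reliable} if every execution that has been safe so far can be continued safely. It is \emph{recoverable} if it cannot safely enter a point-of-no-return. The first three properties also have $n$-time versions, which only look $n$ time units ahead.

The results of~\cite{tsds} concern \emph{Progressing Timed Systems} (PTS) with discrete time and facts of bounded size. For these, the four unbounded problems are PSPACE-complete. The $n$-time problems are treated under the further assumption that rule applicability and criticality can be tested in polynomial time. Theorem~2 of~\cite{tsds} states that realizability is then NP-complete, that survivability is in $\Delta_2^p$ and is both NP-hard and coNP-hard, and that reliability is in $\Pi_2^p$. A lower bound for $n$-time reliability and the extension to dense time are left open.

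We answer both questions. Table~\ref{tab:main} gives matching upper and lower bounds for the $n$-time problems, according to how hard it is to match rules and critical patterns. Row~2 is the setting of~\cite{tsds}. Row~6 makes no assumption on matching. Row~1 includes every fixed system, and so covers the reading of~\cite{tsds} in which the initial configuration is the only input. No row needs a bound on the size of facts.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{cllcccc}
\toprule
 & Rules & Criticality & $n$-$Z$ & $n$-$S$ & $n$-$L$ & $n$-$S$, urgent\\
\midrule
1 & enumerable & testable & NP & coNP & coNP & $\DP$\\
2 & testable & testable & NP & coNP & $\Pi_2^p$ & $\DP$\\
3 & enumerable & arbitrary & $\Sigma_2^p$ & coNP & $\Pi_2^p$ & $\DP$\\
4 & testable & arbitrary & $\Sigma_2^p$ & coNP & $\Pi_3^p$ & $\DP$\\
5 & arbitrary & testable & $\Sigma_2^p$ & $\Pi_2^p$ & $\Pi_2^p$ & $\DPP$\\
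6 & arbitrary & arbitrary & $\Sigma_2^p$ & $\Pi_2^p$ & $\Pi_3^p$ & $\DPP$\\
\bottomrule
\end{tabular}
\medskip
\caption{Completeness results for $n$-time realizability ($Z$), survivability ($S$) and reliability ($L$) of PTSes, for $n\ge1$ fixed or in unary. ``Testable'' and ``enumerable'' refer to polynomial time (Definition~\ref{def:classes}). The entries hold in all three semantics of Section~\ref{sec:sampling}, except that the last column replaces the $n$-$S$ column in the urgent semantics. $\DP$ and $\DPP$ consist of the differences of two languages in NP and in $\Sigma_2^p$, respectively.}
\label{tab:main}
\end{table}

The table is explained by a local description of reliability. A PTS fails to be reliable exactly when it starts in a critical configuration or can safely reach a \emph{dead end}, where not even one more action can be taken safely. Recognizing a dead end requires a quantifier over the instances of the rules. There can be exponentially many instances even when applicability is easy to test, and this separates row~2 from row~1.

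The paper proceeds as follows.
\begin{itemize}
\item Sections~\ref{sec:msr} and~\ref{sec:prop} recall the model and the properties, and give two versions of lazy time sampling for dense time.
\item Section~\ref{sec:rel} characterizes reliability by dead ends.
\item Section~\ref{sec:pspace} proves that the four unbounded problems are PSPACE-complete for balanced systems with facts of bounded size, progressing or not, in discrete and dense time (Theorem~\ref{thm:pspace}).
\item Section~\ref{sec:bounded} proves Table~\ref{tab:main} (Theorem~\ref{thm:bounded}).
\item Section~\ref{sec:related} discusses related work and the origin of the techniques.
\end{itemize}

\paragraph{Relation to previous work}
The model and the properties come from~\cite{formats,tsds}, and compliance in dense time from~\cite{compliance}. The two upper bounds for $n$-$Z$ and $n$-$L$ in row~2 were known for discrete time and facts of bounded size, and the NP- and coNP-hardness of $n$-$Z$ and $n$-$S$ are stated in~\cite{formats,tsds}. We correct one statement of~\cite{tsds}: in its setting, $n$-time survivability is not NP-hard unless NP${}={}$coNP (Remark~\ref{rem:correction}).

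\section{Multiset Rewriting Systems}\label{sec:msr}

Terms and facts are built from a finite typed first-order alphabet and an unlimited supply of fresh values, or \emph{nonces}. The \emph{size} of a fact is its number of symbol occurrences. The time domain is either $\mathbb N$ or $\mathbb R_{\ge0}$, and we call its elements \emph{instants}. Intervals of time are always sets of instants.

A \emph{configuration} $\Sscr$ is a finite multiset of ground facts $F@t_F$, each stamped with an instant. It contains exactly one fact $\Time@t$, and $t$ is its \emph{global time}. We write $\Sscr[u]$ for $\Sscr$ with $\Time@t$ replaced by $\Time@u$. A \emph{tick} leads from $\Sscr$ to $\Sscr[u]$, where $u=t+1$ in discrete time and $u>t$ is arbitrary in dense time.

A \emph{timed MSR system} $\Tscr$ has, besides ticks, finitely many \emph{instantaneous rules}
\begin{equation}\label{eq:rule}
\begin{array}{l}
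\Time@T,\ \Wscr,\ F_1@T_1,\dots,F_r@T_r \mid \Cscr\ \lra\\[2pt]
\qquad\exists\vec X.\,[\,\Time@T,\ \Wscr,\ Q_1@(T+d_1),\dots,Q_s@(T+d_s)\,].
\end{array}
\end{equation}
The rule reads $\Wscr$, consumes the $F_i$ and creates the $Q_j$, where $d_j\in\mathbb N$. The guard $\Cscr$ is a set of constraints $T'\sim T''\pm d$ on the time variables of the left side, with $d\in\mathbb N$ and ${\sim}\in\{>,\ge,=\}$. Rules do not mention particular nonces. Each variable of the right side occurs on the left or belongs to $\vec X$, and the variables $\vec X$ receive fresh values.

A \emph{match} of the rule in $\Sscr$ assigns distinct occurrences of facts of $\Sscr$ to the facts of the left side, in agreement with one substitution that satisfies $\Cscr$. A match determines an \emph{instantaneous successor} of $\Sscr$, up to the names of the fresh values. We call $\Sscr$ \emph{quiet} if no instantaneous rule has a match in it. A \emph{trace} is a finite or infinite sequence of configurations linked by ticks and instantaneous steps.

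\subsection{Progressing Timed Systems}

\begin{definition}[Balanced and Progressing Systems~\cite{formats,tsds}]
A system is \emph{balanced} if $r=s$ in each rule~\eqref{eq:rule}. It is a \emph{PTS} if, in addition, each rule has some $d_j\ge1$ and has the constraints $T\ge T_i$, $1\le i\le r$, in its guard.
\end{definition}

Throughout, $\Sscr_0$ is the initial configuration, $t_0$ its global time and $m$ its number of facts. In a balanced system, all configurations reachable from $\Sscr_0$ have $m$ facts. The next lemma is Proposition~1 of~\cite{tsds} in a form that also covers dense time.

\begin{lemma}\label{lem:window}
A trace of a PTS from $\Sscr_0$ has at most $m-1$ instantaneous steps with global time in a given interval $[a,a+1)$.
\end{lemma}
\begin{proof}
Each of these steps creates a fact with timestamp at least $a+1$, and none of them can consume such a fact. A configuration has only $m-1$ facts besides $\Time$. \qed
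\end{proof}

\section{Quantitative Temporal Properties}\label{sec:prop}

\subsection{Critical Configurations and Compliant Traces}

A \emph{critical configuration specification} $\CS$ is a finite set of \emph{patterns} $\langle\Wscr,\Cscr\rangle$. Here $\Wscr$ is a multiset of facts, possibly with variables, stamped with time variables, and $\Cscr$ is a set of constraints on these time variables. Matches are defined as for rules, with nonce names read up to renaming. A configuration is \emph{critical} if some pattern has a match in it.

A trace \emph{visits} its own configurations and, for each tick from $\Sscr$ at time $t$ to $\Sscr[u]$, all $\Sscr[v]$ with $v\in[t,u]$. It is \emph{compliant} if it visits no critical configuration. This is the definition of~\cite{tsds} in discrete time and that of~\cite{compliance} in dense time.

\subsection{Time Sampling}\label{sec:sampling}

Lazy time sampling~\cite{formats,tsds} gives instantaneous rules priority over ticks. In dense time, this priority can be enforced at the start of a tick or during the whole tick. We treat both choices.

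\begin{definition}[Lazy Traces]
A tick from $\Sscr$ at time $t$ to $\Sscr[u]$ is \emph{lazy}
\begin{itemize}
\item in the \emph{discrete semantics}, over $\mathbb N$, if $\Sscr$ is quiet;
\item in the \emph{dense semantics}, over $\mathbb R_{\ge0}$, if $\Sscr$ is quiet;
\item in the \emph{urgent semantics}, over $\mathbb R_{\ge0}$, if $\Sscr[v]$ is quiet for all $v\in[t,u)$.
\end{itemize}
A trace is \emph{lazy} if all its ticks are.
\end{definition}

The discrete semantics is that of~\cite{tsds}. The dense semantics combines the same sampling condition with the dense tick rule proposed in~\cite[Section~7]{tsds}. In the urgent semantics, time can be blocked: if a rule has the guard $T>T'$ and the two times are now equal, there is no first instant at which it becomes applicable. Statements below hold in all three semantics unless we say otherwise.

\subsection{Verification Problems}

A \emph{horizon} $H$ is either $\infty$ or $t_0+n$ for an integer $n\ge1$. For finite $H$, an \emph{$H$-trace} is a finite lazy trace that ends at global time $H$. An \emph{$\infty$-trace} is an infinite lazy trace in which the global time is unbounded.

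\begin{definition}[Realizability, Survivability, Reliability]
Given $\Tscr$, $\CS$, $\Sscr_0$ and $H$:
\begin{itemize}
\item \emph{Realizability} holds if some $H$-trace from $\Sscr_0$ is compliant.
\item \emph{Survivability} holds if realizability does and all $H$-traces from $\Sscr_0$ are compliant.
\item \emph{Reliability} holds if realizability does and every finite compliant lazy trace from $\Sscr_0$ that ends at a time $\le H$ extends to a compliant $H$-trace.
\end{itemize}
We write $Z,S,L$ for these properties when $H=\infty$, and $n$-$Z$, $n$-$S$, $n$-$L$ when $H=t_0+n$.
\end{definition}

\begin{definition}[Recoverability]
A \emph{point-of-no-return} is a non-critical configuration from which no infinite lazy trace is compliant. \emph{Recoverability}, written $V$, holds if $Z$ holds and no compliant lazy trace from $\Sscr_0$ reaches a point-of-no-return.
\end{definition}

In discrete time these are the definitions of~\cite{tsds}. In the decision problems, the input is $(\Tscr,\CS,\Sscr_0)$ unless stated otherwise. Numbers in it are written in binary, and initial timestamps are rational in dense time. The bound $n$, and the bound $k$ on the size of facts when there is one, are fixed or written in unary.

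\section{Relations Among Properties of Timed MSR}\label{sec:rel}

\subsection{Time Changes and Breakpoints}

A \emph{time change} is an increasing bijection $h$ of $\mathbb R$ such that $h(0)\in\mathbb Z$ and $h(x+1)=h(x)+1$ for all $x$. By piecewise linear interpolation, every order-preserving bijection between two finite subsets of $(0,1)$ extends to a time change with $h(0)=0$.

\begin{lemma}\label{lem:change}
A time change preserves the truth value of every constraint. If $h(0)=0$, then applying $h$ to all timestamps maps traces to traces and preserves quietness, criticality, laziness and compliance, and their negations.
\end{lemma}
\begin{proof}
For $d\in\mathbb Z$ we have $h(y+d)=h(y)+d$. So $x$ compares with $y+d$ as $h(x)$ does with $h(y)+d$, and created facts receive the right timestamps. Moreover, $h$ maps $[t,u]$ onto $[h(t),h(u)]$, and its inverse is again a time change. \qed
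\end{proof}

A \emph{breakpoint} of $\Sscr$ is an instant that differs by an integer from some timestamp in $\Sscr$.

\begin{lemma}\label{lem:break}
On an interval without breakpoints of $\Sscr$, neither the quietness nor the criticality of $\Sscr[v]$ depends on $v$. If $\Sscr$ has $m$ facts, an interval of length at most $n$ contains at most $m(n+1)$ breakpoints.
\end{lemma}
\begin{proof}
A match depends on $v$ only through comparisons of $v$ with breakpoints. Each timestamp contributes at most $n+1$ breakpoints to the interval. \qed
\end{proof}

\subsection{Reliability and Dead Ends}

\begin{definition}[Dead End]\label{def:dead}
A non-critical configuration $\Sscr$ with global time $t<H$ is a \emph{dead end} for the horizon $H$ if one of the following holds:
\begin{enumerate}
\item[(a)] $\Sscr$ is not quiet, and all its instantaneous successors are critical;
\item[(b)] for some instant $u$ with $t<u\le H$, the configuration $\Sscr[u]$ is critical, and $\Sscr[v]$ is quiet or critical for every $v\in[t,u]$;
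\item[(c)] $\Sscr$ is quiet, but no tick from $\Sscr$ is lazy.
\end{enumerate}
\end{definition}

Type (c) occurs only in the urgent semantics.

\begin{proposition}\label{prop:dead}
A PTS is reliable for the horizon $H$ if and only if $\Sscr_0$ is not critical and no compliant lazy trace from $\Sscr_0$ reaches a dead end for $H$.
\end{proposition}
\begin{proof}
From a dead end of type (a) or (c) there is no compliant lazy step. Consider a compliant lazy trace from a dead end $\Sscr$ of type (b). We claim that all its configurations have the form $\Sscr[v]$ with $v<u$. Indeed, such a configuration is not critical, so it is quiet and the next step is a tick. This tick cannot reach or pass $u$, since it would visit $\Sscr[u]$. Thus no compliant $H$-trace starts at a dead end, and the condition is necessary.

Assume now that the condition holds. Let $\Pscr$ be a compliant lazy trace from $\Sscr_0$ that ends in $\Sscr$ at a time $t<H$. We show that $\Pscr$ has a compliant lazy extension that either is an $H$-trace, or has one more instantaneous step and ends before $H$.

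If $\Sscr$ is not quiet, it has a non-critical instantaneous successor, because (a) fails. So it is enough to reach the horizon, or a non-quiet configuration before the horizon.

Let $\Sscr$ be quiet. Let $a$ be the infimum of the instants $v$ with $t\le v\le H$ at which $\Sscr[v]$ is not quiet, and put $a=H$ if there is none. No $\Sscr[u]$ with $t\le u\le a$ is critical, since otherwise $\Sscr$ would satisfy (b). Hence time can advance to $a$ by lazy compliant ticks, or forever if $a=\infty$. We are done if $a=H$ or if $\Sscr[a]$ is not quiet.

In the remaining case, the infimum is not attained, so time is dense. Choose $u\in(a,H)$ such that $(a,u]$ contains no breakpoint. By Lemma~\ref{lem:break}, the configurations $\Sscr[v]$ with $v\in(a,u]$ are all non-quiet, and either all or none of them are critical. In the urgent semantics $\Sscr[a]$ would be a dead end of type (c), so the semantics is the dense one. If these configurations were critical, $\Sscr[a]$ would be a dead end of type (b). Therefore the tick from $\Sscr[a]$ to the non-quiet configuration $\Sscr[u]$ is lazy and compliant, as required.

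We iterate this extension. If it never yields an $H$-trace, it produces infinitely many instantaneous steps. By Lemma~\ref{lem:window} the global time is then unbounded, so $H=\infty$ and the limit is a compliant $\infty$-trace. Taking for $\Pscr$ the trace with no steps gives realizability. \qed
\end{proof}

\begin{corollary}\label{cor:nolock}
In the discrete and dense semantics, every finite lazy trace of a PTS that ends at a time $\le H$ extends to an $H$-trace. Hence survivability implies reliability in these semantics.
\end{corollary}
\begin{proof}
For $\CS=\emptyset$ there are no dead ends, so Proposition~\ref{prop:dead} gives the first claim. Under survivability, every such extension of a trace from $\Sscr_0$ is compliant. \qed
\end{proof}

\begin{remark}
The properties $L$ and $V$ coincide for discrete-time PTSes~\cite{tsds}, but not in dense time. Take a PTS whose only action, at time $0$, creates either $\Safe@0$ or $\mathit{Wait}@0$. Let the critical pattern be $\langle\{\Time@T,\mathit{Wait}@T'\},\{T\ge T'+1\}\rangle$. Then $Z$ holds and $L$ fails. However, $V$ holds, because after $\mathit{Wait}$ there are infinite sequences of ticks that stay below time $1$. We therefore treat $V$ separately.
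\end{remark}

\section{Complexity Results}\label{sec:complex}

\subsection{PSPACE-Completeness for Balanced Systems}\label{sec:pspace}

We begin with a simulation of Turing machines, which is used again in Section~\ref{sec:bounded}. Let $M$ be a one-tape machine with halting states $\mathit{acc}$ and $\mathit{rej}$, which has a move for every non-halting state and every symbol. Words are written as terms, with a unary function symbol for each letter. The fact $M_q(l,r)$ stands for the state $q$, the reversed tape $l$ to the left of the head, and the rest $r$ of the tape.

A transition that reads $a$, writes $b$ and passes from $q$ to $q'$ gives the pairs
\[
\begin{array}{ll}
M_q(l,a(r))\mapsto M_{q'}(b(l),r) & \text{for a right move,}\\
M_q(c(l),a(r))\mapsto M_{q'}(l,c(b(r))) \quad& \text{for a left move and each letter $c$.}
\end{array}
\]
We add the pair $M_{\mathit{rej}}(l,r)\mapsto\Bad$. For each pair $F\mapsto F'$, the PTS $\Tscr_M$ has the rule
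\[
\Time@T,\,F@T_1,\,\Fuel@T_2\mid\{T\ge T_1,\,T\ge T_2\}\ \lra\ \Time@T,\,F'@T,\,\Fuel@(T+1).
\]
A configuration is critical if it contains $\Bad$. The initial configuration consists of $\Time$, the initial machine fact and some copies of $\Fuel$, all stamped $0$. The tape is padded with enough blanks that the head never leaves it, so the size of the machine fact does not change.

\begin{proposition}[PSPACE-Hardness]\label{prop:pspace-hard}
There are a fixed PTS and a fixed $\CS$ for which the $Z$, $S$, $L$ and $V$ problems, with input $\Sscr_0$ and a bound $k$ on the size of facts, are PSPACE-hard.
\end{proposition}
\begin{proof}
Let $M$ be a deterministic polynomial-space machine that decides a PSPACE-complete language, and use one copy of $\Fuel$. Until the simulation ends, a tick is lazy only while $\Fuel$ lies in the future. So every $\infty$-trace simulates the whole computation. Every finite lazy trace extends to an $\infty$-trace, by ticking to the timestamp of $\Fuel$ whenever it lies in the future, and by ticking forever at the end.

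If $M$ accepts, no critical configuration is reachable and all four properties hold. If $M$ rejects, every $\infty$-trace creates $\Bad$, so $Z$ fails and the other three fail with it. \qed
\end{proof}

For the upper bound, let $\Tscr$ be balanced, and assume that all facts in reachable configurations have size at most $k$. Let $D\ge1$ be an integer that bounds all timestamps of $\Sscr_0$ and all constants $d$ in $\Tscr$ and $\CS$. In a reachable configuration with global time $t$, every timestamp is at most $t+D$. We consider only configurations with this property and with $m$ facts of size at most $k$. A fact is \emph{old} if its timestamp is below $t-D$, and \emph{recent} otherwise.

\begin{definition}[Equivalent Configurations]
We write $\Sscr\equiv\Sscr'$ if, after a bijective renaming of nonces, they can be listed as $\{F_i@t_i\}_{i\le m}$ and $\{F_i@t'_i\}_{i\le m}$ so that:
\begin{enumerate}
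\item[(i)] for all $i,j$ and all integers $d\in[-D,D]$, the numbers $t_i-t_j$ and $t'_i-t'_j$ compare with $d$ in the same way;
\item[(ii)] some time change $h$ maps $t_i$ to $t'_i$ for all recent facts $F_i@t_i$.
\end{enumerate}
\end{definition}

By (i), the same facts are recent on both sides, and $\equiv$ is an equivalence relation. Call a step \emph{marked} if it increases the integer part of the global time. The global time of a trace is unbounded exactly when infinitely many of its steps are marked. The \emph{label} of a step records whether it is marked and whether it is compliant.

\begin{lemma}\label{lem:bisim}
Let $\Sscr\equiv\Sscr'$. Then $\Sscr$ and $\Sscr'$ agree on quietness and on criticality. For each instantaneous step or lazy tick from $\Sscr$, there is one from $\Sscr'$ with the same label and an equivalent result.
\end{lemma}
\begin{proof}
By (i), rules and patterns have the same matches in $\Sscr$ and $\Sscr'$. Let $t$ and $t'=h(t)$ be the global times.

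Apply a rule with corresponding matches. Created facts have timestamps $t+d$ and $t'+d=h(t+d)$, so (ii) persists. Condition (i) holds for a created fact and a recent fact by Lemma~\ref{lem:change}. It holds for a created fact and an old fact because their difference exceeds $D$ on both sides.

For the same two reasons, $\Sscr[v]\equiv\Sscr'[h(v)]$ for every $v\ge t$. Now $h$ maps $[t,u]$ onto $[t',h(u)]$ and shifts all integer parts by $h(0)$. So the tick to $h(u)$ is lazy if the tick to $u$ is, and it has the same label. \qed
\end{proof}

Put $g=1/(m+1)$. A configuration is \emph{small} if its timestamps are multiples of $g$ in $[0,m(D+1)]$ and its nonces come from a fixed list of $mk$ names of each type.

\begin{lemma}\label{lem:small}
Every configuration is equivalent to a small one. For rational timestamps, the small one is computable in polynomial time.
\end{lemma}
\begin{proof}
Rename the nonces. Apply a time change with $h(0)=0$ that sends the distinct nonzero fractional parts of the timestamps to $g,2g,\dots$, in order. Next, whenever two consecutive timestamps are more than $D+1$ apart, lower all timestamps above this gap by the integer that brings its length into $(D,D+1]$. This preserves (i). Every recent timestamp is within $D$ of the timestamp of $\Time$, so the gap does not separate two recent facts, and (ii) is preserved too. Finally, subtract the integer part of the least timestamp from all timestamps. \qed
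\end{proof}

\begin{proposition}[Membership in PSPACE]\label{prop:pspace}
The $Z$, $S$, $L$ and $V$ problems for balanced systems with facts of size at most $k$ are in PSPACE.
\end{proposition}
\begin{proof}
We define a labelled graph on the small configurations. From a vertex $\Sscr$ with global time $t$, take all instantaneous steps, and all lazy ticks to a multiple $u\le t+2D+2$ of $g/2$. Each gives an edge, with the label of the step, to the small form of its result.

The omitted ticks add nothing. For $v>t+2D$, all facts of $\Sscr[v]$ other than $\Time$ are old, so quietness and criticality no longer depend on $v$. Hence a lazy tick to $u>t+2D+2$ can be replaced by the tick to $u-1$, which is lazy and has the same label and an equivalent result. If $u$ is not a multiple of $g$, then a time change that fixes all multiples of $g$, and thus $\Sscr$, moves $u$ to the midpoint between its two neighbouring multiples. By Lemmas~\ref{lem:change} and~\ref{lem:bisim}, the lazy traces from $\Sscr_0$ therefore have the same finite and infinite label sequences as the paths from the small form of $\Sscr_0$, through equivalent configurations.

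Vertices have polynomial size. Quietness and criticality are decided in polynomial space by trying all candidate matches. By Lemma~\ref{lem:break}, laziness and compliance of the chosen ticks need only be tested at multiples of $g/4$. So edges and labels are computable in polynomial space.

Call a vertex \emph{viable} if compliant edges lead from it to a cycle of compliant edges. Call it \emph{live} if this cycle can be chosen to contain a marked edge. Since the graph is finite:
\begin{itemize}
\item $Z$ holds iff the initial vertex is live;
\item $L$ holds iff every vertex reachable from it by compliant edges, itself included, is live;
\item $V$ holds iff $Z$ holds and every such vertex is viable;
\item $S$ holds iff $Z$ holds and no path from the initial vertex uses a non-compliant edge and then reaches a cycle with a marked edge.
\end{itemize}
Each condition is a fixed combination of quantifiers over vertices and reachability tests. It can be evaluated in polynomial space, since PSPACE${}={}$NPSPACE~\cite{savitch}. \qed
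\end{proof}

\begin{theorem}\label{thm:pspace}
In the discrete, dense and urgent semantics, the $Z$, $S$, $L$ and $V$ problems are PSPACE-complete for balanced timed MSR systems whose reachable facts have size at most $k$, where $k$ is given in unary. Hardness holds already for a fixed PTS and a fixed $\CS$.
\end{theorem}
\begin{proof}
Combine Propositions~\ref{prop:pspace-hard} and~\ref{prop:pspace}. \qed
\end{proof}

\subsection{Complexity of the Time-Bounded Problems}\label{sec:bounded}

From now on $\Tscr$ is a PTS, $H=t_0+n$, and the size of facts is not bounded. We store terms as directed acyclic graphs in which equal subterms are shared. A proposed match can then be checked and applied in polynomial time, because equality of subterms is equality of nodes. Consequently, quietness is in coNP and criticality is in NP.

\begin{definition}[Testable and Enumerable Classes]\label{def:classes}
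Consider a class of instances, and polynomial-time algorithms that receive an instance of the class and a configuration $\Sscr$ reachable from $\Sscr_0$ by any trace. The class has
\begin{itemize}
\item \emph{enumerable rules} if such an algorithm lists the instantaneous successors of $\Sscr$, up to the names of fresh values;
\item \emph{testable rules} if such an algorithm decides whether $\Sscr$ is quiet;
\item \emph{testable criticality} if such an algorithm decides whether $\Sscr$ is critical.
\end{itemize}
\end{definition}

Enumerable rules are testable. A left side or pattern with at most $w$ facts has at most $m^w$ candidate matches. So a constant bound on the number of facts makes rules enumerable and criticality testable. In particular, a fixed pair $(\Tscr,\CS)$ belongs to row~1 of Table~\ref{tab:main}. The hypothesis of~\cite[Theorem~2]{tsds} gives row~2.

An entry of the table has the following meaning. For every class as in that row, an algorithm of the stated complexity is correct on all instances of the class. For some class as in that row, the problem is hard under polynomial-time many-one reductions.

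\subsubsection{Lower Bounds.}

We use the following complete problems, in which $\varphi$ is a formula in 3-CNF. Deciding $\exists\vec x\,\forall\vec z\,\neg\varphi$ is $\Sigma_2^p$-complete, deciding $\forall\vec x\,\exists\vec y\,\varphi$ is $\Pi_2^p$-complete, and deciding $\forall\vec x\,\exists\vec y\,\forall\vec z\,\neg\varphi$ is $\Pi_3^p$-complete~\cite{stockmeyer,wrathall}. Deciding whether $\varphi_1$ is satisfiable and $\varphi_2$ is not is $\DP$-complete~\cite{py}. All reductions below work for every fixed $n\ge1$.

For a fact $F$, the \emph{lock rule} for $F$ is
\[
\Time@T,\,F@T'\mid\{T\ge T',\,T>T'\}\ \lra\ \Time@T,\,\Ash@(T+1).
\]
In the urgent semantics, it forbids every tick from a configuration in which $F$ is stamped with the global time, although it is not applicable to that fact yet.

\begin{proposition}[Fixed Systems]\label{prop:fixed}
For suitable fixed $\Tscr$ and $\CS$, with input $\Sscr_0$, the $n$-$Z$ problem is NP-hard. Likewise, the $n$-$S$ and $n$-$L$ problems are coNP-hard, and in the urgent semantics the $n$-$S$ problem is $\DP$-hard.
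\end{proposition}
\begin{proof}
Let $M$ be a nondeterministic polynomial-time machine. Use $\Tscr_M$ with more copies of $\Fuel$ than $M$ has steps in any run on the input. A lazy trace must simulate a complete run at time $0$. After an accepting run, only ticks follow. After a rejecting run, the next step creates $\Bad$, and then only ticks follow. So $n$-$Z$ holds iff some run accepts, and each of $n$-$S$ and $n$-$L$ holds iff no run rejects. For the first problem, let $M$ guess an assignment and accept if it satisfies the input formula. For the other two, exchange the halting states.

For the urgent semantics, add a third halting state and the lock rule for its machine fact. Runs that end in this state do not extend to $H$-traces. On input $(\varphi_1,\varphi_2)$, let $M$ guess $i\in\{1,2\}$ and an assignment. If the assignment satisfies $\varphi_i$, then $M$ accepts for $i=1$ and rejects for $i=2$. Otherwise it enters the third state. Now $n$-$S$ holds iff some run accepts and none rejects, that is, iff $\varphi_1$ is satisfiable and $\varphi_2$ is not. \qed
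\end{proof}

The remaining reductions use only nullary predicates, and store truth values in timestamps. Let $\varphi$ have the variables $x_1,\dots,x_p$, $y_1,\dots,y_q$ and $\vec z$, where a block is empty if it is not mentioned. For a clause $j$ and $e\in\{0,1,2\}$, let $v(j,e)$ be the variable of its $e$-th literal. Let $f(j,e)\in\{0,1\}$ be the value that makes this literal false. The initial configuration consists of:
\begin{itemize}
\item $\Time@5$, a \emph{control fact} $G_0@5$, and two copies of $\Fuel@5$;
\item $A_v@0$ and $A_v@1$ for each variable $v$;
\item $R_j@0,\dots,R_j@5$ and the three facts $E_j@(2e+f(j,e))$, for each clause $j$.
\end{itemize}
A variable $v$ is \emph{set} by consuming one of the two facts $A_v$. Its value is the timestamp of the one that remains.

Let $\Wscr_\varphi$ contain $A_v@T_v$ for every variable $v$, and for every clause $j$ the five facts
\[
R_j@U_{j0},\quad R_j@U_{j1},\quad R_j@U_{j2},\quad R_j@U_j,\quad E_j@U'_j .
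\]
Let $\Cscr_\varphi$ consist of the constraints $U_{je}=T_{v(j,e)}+2e$ and $U_j=U'_j$.

\begin{lemma}\label{lem:sat}
Suppose that some variables have been set, and that the other facts $A_v$, $R_j$, $E_j$ are as in $\Sscr_0$. Then $\langle\Wscr_\varphi,\Cscr_\varphi\rangle$ has a match iff the values set so far extend to an assignment that satisfies $\varphi$.
\end{lemma}
\begin{proof}
Matching the facts $A_v@T_v$ amounts to choosing an extension $\beta$, with $T_v=\beta(v)$. The first three $R_j$-facts of $\Wscr_\varphi$ must then use the three distinct timestamps $2e+\beta(v(j,e))$. The fourth needs a timestamp $2e+f(j,e)$ that is not among these, since a match uses distinct occurrences. Such a timestamp exists iff $\beta(v(j,e))\ne f(j,e)$ for some $e$, that is, iff $\beta$ satisfies clause $j$. \qed
\end{proof}

For $r\ge1$, we write $G,F_1,\dots,F_r\Rightarrow G'$ for the progressing rule that consumes $G,F_1,\dots,F_r$ and creates $G'@T$ and $r$ copies of $\Ash@(T+1)$. Each consumed fact has its own time variable, and the guard says only that these facts are not in the future. We write $G\Rightarrow G'$ for $G,\Fuel\Rightarrow G'$.

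Every system below contains the rules
\[
G_{i-1},A_{x_i}\Rightarrow G_i\qquad(1\le i\le p).
\]
A lazy trace must begin by applying them in order at time $5$. It thereby sets $\vec x$ to an arbitrary $\alpha\in\{0,1\}^p$ and reaches a configuration $\Sscr_\alpha$ with control fact $G_p$. No configuration up to and including $\Sscr_\alpha$ will be critical.

\begin{proposition}[Testable Rules]\label{prop:testable}
With testable rules, the $n$-$L$ problem is $\Pi_2^p$-hard for testable criticality and $\Pi_3^p$-hard for arbitrary criticality.
\end{proposition}
\begin{proof}
Assume $q\ge1$ and add the single rule
\[
G_p,A_{y_1},\dots,A_{y_q}\Rightarrow\Done .
\]
In each rule, the predicates on the left are pairwise distinct, and the guard compares each fact only with the global time. So a rule is applicable iff each predicate it consumes has an occurrence that is not in the future. This is a polynomial-time test.

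The successors of $\Sscr_\alpha$ are the configurations $\Sscr_{\alpha\gamma}$, $\gamma\in\{0,1\}^q$, in which $\vec y$ is set to $\gamma$ and $\Done@5$ is present. Only ticks follow them, and the critical patterns below do not mention $\Time$. Hence
\begin{equation}\label{eq:forall-exists}
\text{$n$-$L$ holds iff for every $\alpha$ there is $\gamma$ such that $\Sscr_{\alpha\gamma}$ is not critical.}
\end{equation}

For the first claim, take one critical pattern for each clause $j$. It consists of $\Done@T'$ and one fact $A_v@T_v$ for each variable $v$ of the clause, with the constraints
\[
T'=T_{v(j,e)}+(5-f(j,e))\qquad(e=0,1,2).
\]
Each pattern has at most four facts, so criticality is testable. The pattern for $j$ matches $\Sscr_{\alpha\gamma}$ iff $(\alpha,\gamma)$ falsifies clause $j$. By~\eqref{eq:forall-exists}, $n$-$L$ holds iff $\forall\vec x\,\exists\vec y\,\varphi$.

For the second claim, take the single critical pattern
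\begin{equation}\label{eq:pattern}
\langle\Wscr_\varphi\cup\{\Done@T'\},\ \Cscr_\varphi\rangle .
\end{equation}
By Lemma~\ref{lem:sat}, $\Sscr_{\alpha\gamma}$ is critical iff $\exists\vec z\,\varphi(\alpha,\gamma,\vec z)$. So $n$-$L$ holds iff $\forall\vec x\,\exists\vec y\,\forall\vec z\,\neg\varphi$. \qed
\end{proof}

In the first reduction, all facts have size $1$ and the size of the instance is polynomial in $m$. So its tests run in time polynomial in $m$, as~\cite[Theorem~2]{tsds} requires. This settles the lower bound left open there.

\begin{proposition}[Enumerable Rules]\label{prop:enum}
With enumerable rules and arbitrary criticality, the $n$-$Z$ problem is $\Sigma_2^p$-hard and the $n$-$L$ problem is $\Pi_2^p$-hard.
\end{proposition}
\begin{proof}
Add the rule $G_p\Rightarrow\Done$ and use the critical pattern~\eqref{eq:pattern}. The only successor of $\Sscr_\alpha$ is non-critical iff $\forall\vec z\,\neg\varphi(\alpha,\vec z)$, and only ticks follow it. So $n$-$Z$ holds iff $\exists\vec x\,\forall\vec z\,\neg\varphi$.

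For reliability, also add $G_p\Rightarrow\Safe$ and $\Done\Rightarrow\Bad$, and make $\Bad$ critical. If some successor containing $\Done$ is not critical, it is a dead end, and $n$-$L$ fails. Otherwise no compliant trace contains $\Done$, and every compliant lazy trace can be completed through $\Safe$. So $n$-$L$ fails iff $\exists\vec x\,\forall\vec z\,\neg\varphi$.

All left sides have three facts, so the rules are enumerable. \qed
\end{proof}

\begin{proposition}[Arbitrary Rules]\label{prop:arb}
With arbitrary rules and testable criticality, the $n$-$Z$ problem is $\Sigma_2^p$-hard and the $n$-$S$ problem is $\Pi_2^p$-hard. In the urgent semantics, the $n$-$S$ problem is $\DPP$-hard.
\end{proposition}
\begin{proof}
Add the rule $G_p\Rightarrow\Done$, extended so that it reads $\Wscr_\varphi$ and has $\Cscr_\varphi$ in its guard. By Lemma~\ref{lem:sat}, there are two cases at $\Sscr_\alpha$. If $\exists\vec z\,\varphi(\alpha,\vec z)$, this rule must be applied before time advances. Otherwise it is never applicable, and only ticks follow.

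If $\Done$ is critical, then $n$-$Z$ holds iff $\exists\vec x\,\forall\vec z\,\neg\varphi$. If instead the only critical pattern is
\begin{equation}\label{eq:late}
\langle\{\Time@T,\,G_p@T'\},\{T>T'\}\rangle ,
\end{equation}
then $n$-$S$ holds iff $\forall\vec x\,\exists\vec z\,\varphi$.

For the urgent semantics, take two copies of this system, for formulas $\varphi_1$ and $\varphi_2$. They share $\Time$, $\Fuel$, $\Ash$ and $\Done$, and have disjoint predicates otherwise. Replace their two initial control facts by $\Start@5$, and add the rules $\Start\Rightarrow G_0^1$ and $\Start\Rightarrow G_0^2$. Add the lock rule for $\Done$, and use~\eqref{eq:late} for the second copy only.

A trace that creates $\Done$ can never tick. So there is an $H$-trace through copy $i$ iff $\exists\vec x\,\forall\vec z\,\neg\varphi_i$, and such a trace is compliant iff $i=1$. Thus $n$-$S$ holds iff this statement is true for $\varphi_1$ and false for $\varphi_2$. Every difference of two $\Sigma_2^p$ languages reduces to that question. \qed
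\end{proof}

\subsubsection{Upper Bounds.}

We describe a trace by listing a rule and a match for each instantaneous step, and the target time for each tick.

\begin{lemma}\label{lem:short}
Let $\Pscr$ be a finite lazy trace from $\Sscr_0$ that ends at a time $\le H$. There is a lazy trace from $\Sscr_0$ with a description of polynomial size that agrees with $\Pscr$ on being compliant, on ending at time $H$, and on ending in a dead end. The configurations of a described trace are computable in polynomial time.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:window}, $\Pscr$ has at most $N=(m-1)(n+1)$ instantaneous steps. In discrete time it has at most $n$ ticks, and we keep $\Pscr$.

In dense time, merge consecutive ticks. This preserves laziness in both semantics and does not change the visited configurations. At most $N+1$ ticks remain. Let $b$ be a common denominator of the timestamps of $\Sscr_0$. Between two neighbouring multiples of $1/b$ in $[0,1]$ lie at most $N+1$ fractional parts of tick targets. So some time change fixes all multiples of $1/b$ and sends all tick targets to multiples of $1/(b(N+2))$. It fixes $\Sscr_0$ and $H$. By Lemma~\ref{lem:change} it preserves laziness, compliance and each condition of Definition~\ref{def:dead}, in both directions. All timestamps now have polynomially many bits.

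Finally, the number of nodes that an instantaneous step adds to the shared terms is at most the size of its rule. So all configurations have representations of polynomial size, even if their terms are exponentially long when written out. \qed
\end{proof}

\begin{proposition}[Membership]\label{prop:upper}
The $n$-$Z$, $n$-$S$ and $n$-$L$ problems belong to the classes given in Table~\ref{tab:main}.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:short}, we may guess traces of polynomial size. We first count the tests needed to examine one.

Cut a time interval of length at most $n$ into \emph{cells}: its endpoints, the breakpoints inside it, and the nonempty open intervals between these. By Lemma~\ref{lem:break} there are polynomially many cells, and one sample point per cell determines quietness and criticality. So laziness of a trace takes polynomially many quietness tests, and compliance takes polynomially many criticality tests.

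For the last configuration, at time $t<H$, consider the cells of $[t,H]$. Condition (b) of Definition~\ref{def:dead} holds iff some cell is critical and all earlier cells are quiet or critical. In the urgent semantics, (c) holds iff the first cell is quiet and the second is not. Condition (a) needs one quietness test and the test
\begin{equation}\label{eq:all}
\text{all instantaneous successors are critical.}
\end{equation}
Quantifying over rules and matches puts~\eqref{eq:all} in $\Pi_2^p$, and in coNP if criticality is testable. For enumerable rules,~\eqref{eq:all} amounts to polynomially many criticality tests.

\emph{Realizability.} Guess a trace that ends at $H$, and check that it is lazy and compliant. The check is in polynomial time in rows 1 and~2, and uses an NP oracle in the other rows. This gives NP and $\Sigma_2^p$.

\emph{Survivability.} The property holds iff there is an $H$-trace from $\Sscr_0$ and there is no non-compliant one. A non-compliant $H$-trace is certified by its description, a visited sample point, and a match of a critical pattern at that point. Thus both existence questions require no tests other than quietness tests. They are in NP in rows 1--4 and in $\Sigma_2^p$ in rows 5 and~6, which gives $\DP$ and $\DPP$. In the discrete and dense semantics an $H$-trace always exists, by Corollary~\ref{cor:nolock}. There we obtain coNP and $\Pi_2^p$.

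\emph{Reliability.} By Proposition~\ref{prop:dead}, the property fails iff $\Sscr_0$ is critical or some compliant lazy trace ends in a dead end. Guess this trace and run the tests above. In row~1 they all take polynomial time. In rows 2, 3 and~5 an NP oracle suffices, also for~\eqref{eq:all}. In rows 4 and~6 a $\Sigma_2^p$ oracle suffices. So failure is in NP, $\Sigma_2^p$ and $\Sigma_3^p$, respectively. \qed
\end{proof}

\begin{theorem}\label{thm:bounded}
Let $n\ge1$ be fixed or given in unary. For PTSes, with no bound on the size of facts, the $n$-$Z$, $n$-$S$ and $n$-$L$ problems are complete for the classes in Table~\ref{tab:main}, in the discrete, dense and urgent semantics. In particular, in the discrete and dense semantics:
\begin{enumerate}
\item with testable rules and testable criticality, they are NP-complete, coNP-complete and $\Pi_2^p$-complete, respectively;
\item with no assumption on matching, they are $\Sigma_2^p$-complete, $\Pi_2^p$-complete and $\Pi_3^p$-complete, respectively.
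\end{enumerate}
The lower bounds of row~1 hold for fixed $\Tscr$ and $\CS$. The lower bounds for $\Sigma_2^p$, $\Pi_2^p$, $\DPP$ and $\Pi_3^p$ hold with nullary predicates and with all constants and initial timestamps at most~$5$.
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{prop:upper}. Proposition~\ref{prop:fixed} gives all NP, coNP and $\DP$ lower bounds, since a class as in row~1 qualifies for every row. Proposition~\ref{prop:testable} gives $n$-$L$ in rows 2 and~5, and in rows 4 and~6. Proposition~\ref{prop:enum} gives $n$-$L$ in row~3 and $n$-$Z$ in rows 3, 4 and~6. Proposition~\ref{prop:arb} gives $n$-$Z$ in row~5 and both $n$-$S$ columns in rows 5 and~6. \qed
\end{proof}

\begin{remark}\label{rem:correction}
In the setting of~\cite[Theorem~2]{tsds}, the $n$-$S$ problem is in coNP. The NP-hardness asserted there would therefore imply NP${}={}$coNP. The reduction offered for it uses $\CS=\emptyset$, and by Corollary~\ref{cor:nolock} every such instance satisfies both $n$-$Z$ and $n$-$S$. The NP-hardness of $n$-$Z$, argued there with the same encoding, is nevertheless true by Proposition~\ref{prop:fixed}. In the urgent semantics, where time can be blocked, $n$-$S$ is indeed both NP-hard and coNP-hard.
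\end{remark}

\begin{remark}
For fixed $n$, Theorem~\ref{thm:bounded} does not need balance either. It is enough that each rule consumes no future facts and creates fewer facts with $d_j=0$ than it consumes. Then each step in a window $[a,a+1)$ decreases the number of facts stamped below $a+1$. A window entered with $m'$ facts thus contains at most $m'$ instantaneous steps. It is left with at most $(w+1)m'$ facts, where $w$ bounds the number of facts created by a rule. Over $n+1$ windows these numbers remain polynomial, which is all that the upper bounds need from Lemma~\ref{lem:window} and from balance.
\end{remark}

\section{Related and Future Work}\label{sec:related}

The closest work is~\cite{formats,tsds}. The proof of the $\Pi_2^p$ upper bound in~\cite{tsds} already expresses discrete-time reliability through one-step extensions. Proposition~\ref{prop:dead} develops this idea into a criterion for all three semantics. Reducing progress properties to the reachability of locally blocked states is also familiar from Tripakis's work on strongly non-Zeno timed automata~\cite{tripakis}.

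Ban Kirigin, Comer, Kanovich, Scedrov and Talcott~\cite{resilience} study a different time-bounded property of progressing systems, resilience against a given number of disruptions. They prove it complete for the odd levels $\Sigma^p_{2i+1}$ of the polynomial hierarchy, for facts of bounded size and critical patterns with boundedly many variables. They also show that recognizing critical configurations is NP-complete in general, by a reduction from graph homomorphism. Lemma~\ref{lem:sat} obtains hardness of matching from timestamps and multiplicities alone. Sharing subterms to obtain short certificates for bounded executions is a standard method in protocol analysis~\cite{rt}.

Timed MSR with dense time was developed in~\cite{jcs,compliance}, where reachability and compliant reachability over finite traces are shown to be PSPACE-complete for balanced systems with facts of bounded size. A dense-time model for time-sensitive distributed systems was announced in the conference abstract~\cite{lap}, but the later report~\cite{tsds} still lists the extension of its results as future work. Our equivalence of configurations is a variant of the circle-configurations of~\cite{jcs} and of the regions of Alur and Dill~\cite{ad}. Marked steps play the role of the extra clock commonly used to detect time divergence in timed automata, and the graph search follows region-based model checking~\cite{acd}. Describing regions by automorphisms of $(\mathbb R,<,+1)$ follows Boja\'nczyk and Lasota~\cite{bl}.

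Table~\ref{tab:main} gives the worst case in each row. It would be useful to have syntactic conditions, weaker than a bound on the number of facts per rule, that keep reliability in coNP. Other time sampling schemes, and the probabilistic and game-theoretic versions suggested in~\cite{tsds}, are not treated here.

\end{document}
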